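# QUASI-CONJUGATES AND AN ENTROPY LAW FOR SURROGATE DUALITY WITH RANDOM COSTS

Claude

*Autonomous unpublished manuscript*

## 1. *Introduction*

Greenberg and Pierskalla [8] placed the second quasi-conjugate of a function between the function and its second convex conjugate: $f\ge f^{**}\ge f^{\vee\vee}$. For a minimization problem, the second inequality says that the surrogate bound $D$ is at least the Lagrangian bound $V$. This paper asks by how much.

We answer the question for linear 0-1 programs in $n$ variables with arbitrary constraints. The costs are independent random numbers with bounded densities on a fixed interval $[1,M]$, and $n$ is large. Suppose a solution of the linear relaxation has $k$ fractional coordinates, whose binary entropies sum to $H$. We prove that for each $\varepsilon>0$, with probability tending to one,

$$n^{-17}e^{-H}\ \le\ D-V\ \le\ e^{-H+\varepsilon k}.$$

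The lower bound requires $H\ge1$ and constraints fixed before the costs are drawn. The upper bound requires $k\ge\sqrt n\log^{10}n$, and it holds for all constraint systems at once. It fails for some constraint systems with $k$ of order $\sqrt n$, so its range is sharp apart from the logarithms.

Karwan and Rardin [10] gave necessary conditions for $D=V$; see [12] for later work on surrogate bounds. The closest quantitative result that we know is due to Crama and Mazzola [3]: for multidimensional knapsack problems, the two bounds differ by at most the largest cost. Estimates of Shapley-Folkman type [5, 13] bound the whole Lagrangian gap, which can be of order $n$ while $D-V$ is exponentially small.

Our estimates come from a study of $f^{**}-f^{\vee\vee}$ for a separable function on the unit cube. At the center of the cube this is the number partitioning problem, for which finer results are known [2, 9]. Entropy also governs the convex hull of independently sampled vertices of the cube [6]. Here the vertices are selected by a single cost inequality, and one draw of the costs must serve all the points and multipliers together.

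Section 2 gives definitions and a lower bound that needs no randomness in the costs. Section 3 proves a covering theorem for subset sums, and section 4 uses it to bound the second quasi-conjugate. Section 5 treats surrogate duality.

## 2. *Definitions and elementary properties*

We write $xy$ for the inner product and $L_zf=\{x\mid f(x)\le z\}$ for a level set. Logarithms are natural. The symbol $|E|$ denotes cardinality for a finite set and Lebesgue measure for a union of intervals. As in [8],

$$f^{**}(x)=\sup_y\ \inf\{f(w)\mid wy\ge xy\}.$$

Fix $M\ge2$. For $c\in[1,M]^n$, let $f(w)=cw$ on $\{0,1\}^n$ and $f=+\infty$ elsewhere. Then $f^{\vee\vee}(x)=cx$ on $[0,1]^n$.

**Definition:** For $x\in[0,1]^n$, let $k(x)$ be the number of coordinates in $(0,1)$, and put

$$\Delta(x)=f^{**}(x)-f^{\vee\vee}(x),\qquad H(x)=\sum_i h(x_i),$$

where $h(t)=-t\log t-(1-t)\log(1-t)$. We say that $c$ is *random* if its coordinates are independent, with densities at most $M$ supported in $[1,M]$.

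We shall use the concavity of $h$ and the inequality $|h(s)-h(t)|\le h(|s-t|)$.

**Theorem 1:** Let $c\in[1,M]^n$ and $x\in[0,1]^n$.

(i) $f^{**}(x)=\min\{z\mid x\in\operatorname{conv}L_zf\}$.

(ii) For every $y$ there is $w\in\{0,1\}^n$ with $y(w-x)\ge0$ and $|c(w-x)|\le M$.

(iii) $0\le\Delta(x)\le M$.

*Proof:* We have $f^{**}(x)\le z$ exactly when every set $\{w\mid wy\ge xy\}$ meets the finite set $L_zf$. Separation gives (i).

For (ii), maximize $yw$ over $\{w\in[0,1]^n\mid cw=cx\}$. An optimal vertex has at most one fractional coordinate. Round it in a direction that does not decrease $yw$. Part (iii) follows from (i) and (ii). Q.E.D.

Part (i) is a case of [8, Theorem 5], and (iii) is the counterpart of the bound in [3]. For general costs the order of (iii) cannot be improved: if every $c_i=1$, then $f^{**}(x)=\lceil\sum x_i\rceil$.

Our lower bounds rest on the next lemma. It uses the half-space determined by the entropy, an idea taken from [6].

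**Lemma 1:** For each $v\in[0,1]^n$ there is a set $R(v)\subset\{0,1\}^n$, independent of $c$, with $|R(v)|\le e^{H(v)+4}$ and the following property. If $x\in[0,1]^n$ and $|x_i-v_i|\le n^{-2}$ whenever $v_i\ne\frac12$, then some $w\in R(v)$ satisfies

$$|c(w-x)|\le2(n+4)\Delta(x).$$

*Proof:* Put $p_i=(nv_i+1)/(n+2)$ and

$$\varphi(x)=-\sum_i\big(x_i\log p_i+(1-x_i)\log(1-p_i)\big).$$

This function is affine and nonnegative on the cube, and $e^{-\varphi(w)}$ sums to one over the vertices. Hence $R(v)=\{w\in\{0,1\}^n\mid\varphi(w)\le H(v)+4\}$ has the stated size.

We have $\varphi(v)\le H(v)+n\log(1+2/n)\le H(v)+2$. The coefficient of $x_i$ in $\varphi$ has modulus at most $\log(n+1)$, and it vanishes if $v_i=\frac12$. Therefore $\varphi(x)\le H(v)+3$.

By Theorem 1(i) there is a random vertex $\omega$ with mean $x$ such that always $c(\omega-x)\le\Delta(x)$. Since $c(\omega-x)$ has mean zero, $\mathbb E|c(\omega-x)|\le2\Delta(x)$. Markov's inequality, applied to $\varphi(\omega)$, shows that $\omega\in R(v)$ with probability at least $1/(H(v)+4)\ge1/(n+4)$. These two estimates give the required $w$. Q.E.D.

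**Theorem 2:** Fix any $c\in[1,M]^n$ and any $x_2,\dots,x_n\in[0,1]$. For $t>0$, the set of $x_1\in[0,1]$ with $\Delta(x)\le te^{-H(x)}$ has measure at most $440(n+4)t$.

*Proof:* Take $v=(\frac12,x_2,\dots,x_n)$, so that $e^{-H(x)}\le2e^{-H(v)}$. By Lemma 1, the set is covered by $|R(v)|$ intervals of length $8(n+4)te^{-H(v)}$. Finally, $8e^4<440$. Q.E.D.

Thus for every $c$, and at most points, $f^{**}$ exceeds $f^{\vee\vee}$ by at least $e^{-H(x)}$ divided by a polynomial. We now work toward a matching exponent from above.

## 3. *Subset sums*

Put $k_0=\sqrt n\log^{10}n$ and fix $\gamma\in(0,1)$. For an integer $k$ with $k_0\le k\le n$, write

$$u=\log^2n,\qquad r=\lceil\gamma k\rceil,\qquad\theta=\frac{k}{nu}.$$

Then

$$u\le1/\theta\le k/u^9.\tag{1}$$

In this section $n$ is large in terms of $M$ and $\gamma$, and implied constants depend only on these two numbers. The distance from $t$ to the nearest integer is $\|t\|$.

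**Definition:** Let $S\subset\{1,\dots,n\}$ be partitioned into classes $S_j$, and let $0\le m_j\le|S_j|$ be integers. The corresponding *type* on $S$ is

$$T=\Big\{w\in\{0,1\}^S\ \Big|\ \sum_{i\in S_j}w_i=m_j\text{ for all }j\Big\}.$$

Its *resolution* is $\delta=2^r/|T|$. For an index set $J$ disjoint from $S$, a *$(T,J)$-sum* is a number $\sum_{i\in S\cup J}c_iw_i$, where $w$ is a 0-1 vector whose restriction to $S$ lies in $T$. We let $U(T,J)$ be the union of the intervals $[s,s+\delta]$ over all $(T,J)$-sums $s$.

**Lemma 2:** Let $c$ be random. With probability at least $1-e^{-\sqrt n}$, the following hold for all $k\in[k_0,n]$ and all $T,J$ with $|S|+|J|\le k$.

(i) $|U(T,\emptyset)|\ge e^{-u}$.

(ii) If $1/(2M)\le|\xi|\le8^k$, fewer than $r/2$ of the $n$ indices satisfy $\|\xi c_i\|<\theta$.

(iii) Let $I\subset[0,n^2]$ be an interval with integer endpoints, and let $W=I\setminus U(T,J)$. Fewer than $r$ indices $i\notin S\cup J$ satisfy $|W\cap(W+c_i)|>e^u|W|^2$.

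*Proof:* Fix $k$.

(i) Fix $T$. Call $(w,w')\in T^2$ *close* if $|c(w-w')|\le\delta$, and let $Y$ be the number of close pairs. Suppose

$$Y>e^u\delta|T|^2=e^u2^r|T|.\tag{2}$$

An affine subspace of dimension less than $r$ contains at most $2^{r-1}$ vertices of the cube, because it projects injectively onto fewer than $r$ coordinates. So a linear subspace of dimension less than $r$ contains the differences of at most $2^{r-1}|T|\le Y/2$ close pairs. Choosing pairs successively, we obtain at least $(Y/2)^r$ sequences of $r$ close pairs with linearly independent differences.

On the other hand, $r$ independent differences form an integer matrix with an $r\times r$ minor of modulus at least one. Condition on the costs outside that minor. The probability that all $r$ pairs are close is then at most $(2M\delta)^r$. The expected number of such sequences is therefore at most $(2M\delta|T|^2)^r$, and (2) has probability at most $(4Me^{-u})^r$.

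Suppose (2) fails. The function $\sum_{w\in T}1_{[cw,\,cw+\delta]}$ has integral $\delta|T|$, and its square has integral at most $\delta Y$. By Cauchy-Schwarz, its support has measure at least $\delta|T|^2/Y\ge e^{-u}$.

(ii) For fixed $\xi\ge1/(2M)$,

$$\mathbb P(\|\xi c_i\|<2\theta)\le M(\xi M+2)\,\frac{4\theta}{\xi}\le20M^2\theta.$$

Put $s=\lceil r/2\rceil$. The probability that this event occurs for at least $s$ indices is at most

$$(20eM^2n\theta/s)^s\le\big(40eM^2/(\gamma u)\big)^{\gamma k/2}.$$

It suffices to exclude this on a net of mesh $\theta/M$ in $[1/(2M),8^k]$. The net has at most $9^k$ points. Since $u\to\infty$, (ii) fails with probability at most $e^{-k}$.

(iii) Fix $T,J,I$ and condition on the costs indexed by $S\cup J$. These determine $W$. For every other $i$,

$$\mathbb E|W\cap(W+c_i)|\le M\int|W\cap(W+t)|\,dt=M|W|^2.$$

By Markov's inequality and independence, (iii) fails with probability at most $(nMe^{-u})^r$.

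There are at most $(n+1)^{3k}$ types, $(n+1)^k$ sets $J$, and $n^5$ intervals. Since $ur\ge\gamma k\log^2n$, the total failure probability in (i) and (iii) is at most $e^{-k}$. Now sum over $k\ge k_0$. Q.E.D.

For a finite union $E$ of bounded intervals, put $\widehat E(\xi)=\int_Ee^{-2\pi i\xi t}\,dt$ and

$$d_E(t)=|(E+t)\setminus E|=|E|-|E\cap(E+t)|.$$

Plancherel's theorem gives $\int|\widehat E|^2=|E|$ and

$$d_E(t)=\int|\widehat E(\xi)|^2(1-\cos2\pi\xi t)\,d\xi.\tag{3}$$

The function $d_E$ is subadditive, by the triangle inequality for set differences. The use of this property for subset sums goes back to Erdős and Heilbronn [7].

If $E$ consists of at most $2^k+1$ intervals, then $|\widehat E(\xi)|\le(2^k+1)/(\pi|\xi|)$, and so

$$\int_{|\xi|>8^k}|\widehat E|^2\le2^{-k}.\tag{4}$$

**Lemma 3:** Assume (ii) of Lemma 2, and let $0<\sigma\le\theta$. Among any $r$ indices there is one with

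$$d_E(c_i)\ge\frac\sigma8\int_{\sigma\le|\xi|\le8^k}|\widehat E|^2.$$

*Proof:* Let $N=\lceil1/\sigma\rceil$. If $\|s\|\ge\sigma$, then $|\sum_{j=1}^N\cos2\pi js|\le1/(2\sigma)\le N/2$. Subadditivity and (3) give

$$Nd_E(c_i)\ge\frac1N\sum_{j=1}^Nd_E(jc_i)\ge\frac12\int_{\|\xi c_i\|\ge\sigma}|\widehat E|^2.$$

Each $\xi$ with $\sigma\le|\xi|\le8^k$ satisfies $\|\xi c_i\|\ge\sigma$ for at least half of the $r$ indices. For $|\xi|\ge1/(2M)$ this follows from (ii). For smaller $|\xi|$ it follows from $\sigma\le|\xi|c_i\le\frac12$. Average over the indices and use $N\le2/\sigma$. Q.E.D.

The factor in Lemma 3 is linear in $\sigma$, whereas (3) alone would give $\sigma^2$. This is what lets $k$ come down to nearly $\sqrt n$. In the next proof we add one cost at a time and follow the measure of the covered set, as Lueker [11] does.

**Theorem 3:** Assume the conclusions of Lemma 2, and let $k_0\le k\le n$. Let $T$ be a type on $S$ with resolution $\delta\le1$. Let $Q$ be a set of $2r$ indices disjoint from $S$, with $|S|+|Q|\le k$. Then there is an interval of length $4M$ in which every point is within $2\delta$ of a $(T,Q)$-sum.

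*Proof:* Start with $J=\emptyset$ and write $U=U(T,J)$. We add indices of $Q$ to $J$ in three stages. Adding $i$ replaces $U$ by $U\cup(U+c_i)$. The counts below, together with (1), show that only $O(k/u)$ indices are added. Hence at least $r$ unused indices of $Q$ are always available.

Throughout, $U\subset[0,Mk+1]$ consists of at most $2^k$ intervals, and $|U|\ge e^{-u}$ by Lemma 2(i).

*Stage 1.* Put $\sigma=\theta/u^4$. As long as

$$\int_{\sigma\le|\xi|\le8^k}|\widehat U|^2\ge u^{-3}|U|,$$

Lemma 3 supplies an index that multiplies $|U|$ by at least $1+\theta/(8u^7)$. By the bounds on $|U|$, this stops after $O(u^8/\theta)$ steps.

Put $\ell=u^2/\theta$. When the stage has stopped, (3) and (4) give, for $0\le t\le\ell$,

$$d_U(t)\le2\pi^2\sigma^2\ell^2|U|+2u^{-3}|U|+2^{1-k}\le3u^{-3}|U|.$$

Also,

$$\int_0^\ell d_U(t)\,dt=\int_U\big|[s,s+\ell]\setminus U\big|\,ds.$$

So for some $s\in U$, the part of $[s,s+\ell]$ outside $U$ has measure at most $3u^{-3}\ell$. Shrink this interval to an interval $I\subset[0,n^2]$ with integer endpoints and length at least $\ell-2$. Then $W=I\setminus U$ satisfies $|W|\le3/(u\theta)$.

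From now on, whenever an index $i$ is added, move the left endpoint of $I$ to the right by $\lceil M\rceil$. The new set $I\setminus U$ is then contained in $W\cap(W+c_i)$, and we rename it $W$.

*Stage 2.* Suppose $|W|>e^{-2u}$. Since $|\widehat W|\le|W|$, (4) gives

$$\int_{\theta\le|\xi|\le8^k}|\widehat W|^2\ge|W|-2\theta|W|^2-2^{-k}\ge\tfrac12|W|.$$

Lemma 3, with $\sigma=\theta$, supplies an index that multiplies $|W|$ by at most $1-\theta/16$. After $O(u/\theta)$ steps, $|W|\le e^{-2u}$.

*Stage 3.* By Lemma 2(iii), some unused index reduces $|W|$ to at most $e^u|W|^2\le|W|^{3/2}$. After $O(\log k)$ such steps, $|W|<2^{-k}\le\delta$.

Stages 2 and 3 shorten $I$ by $O(u/\theta)=o(\ell)$, so its final length exceeds $4M$. Since $|W|<\delta$, every point of $I$ is within $\delta$ of $U$. It is therefore within $2\delta$ of a $(T,J)$-sum, which is also a $(T,Q)$-sum. Q.E.D.

## 4. *The second quasi-conjugate*

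**Theorem 4:** Let $\varepsilon>0$, let $c$ be random, and let $n$ be large in terms of $M$ and $\varepsilon$. With probability at least $1-e^{-\sqrt n}$,

$$f^{**}(x)-f^{\vee\vee}(x)\le e^{-H(x)+\varepsilon k(x)}$$

simultaneously for all $x\in[0,1]^n$ with $k(x)\ge\sqrt n\log^{10}n$.

*Proof:* Choose $\eta\in(0,\frac14)$ with $h(\eta)+50\eta\le\varepsilon/4$, and put $\gamma=\eta^2/M$. Assume the conclusions of Lemma 2 for this $\gamma$. Fix $x$ and put $k=k(x)$. If $H(x)<\varepsilon k/2$, the result follows from Theorem 1(iii), so suppose $H(x)\ge\varepsilon k/2$.

Fix $y\in R^n$. We must find a vertex $w$ with $y(w-x)\ge0$ and $c(w-x)\le e^{-H(x)+\varepsilon k}$.

*Dividing the coordinates.* The set $G=\{i\mid\eta\le x_i\le1-\eta\}$ satisfies

$$|G|\ge H(x)-kh(\eta)\ge50\eta k.$$

Let $t$ be a median of the ratios $y_i/c_i$, $i\in G$, and put $z=y-tc$. Then $z_i\ge0$ on at least half of $G$, and $z_i\le0$ on at least half. Choose disjoint subsets of $G$ in the following order:

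- $B$, the $\lceil4\gamma k/\eta\rceil$ indices with the largest $|z_i|$;
- $G^+$ and $G^-$, each of size $\lceil9\eta k\rceil$, with $z_i\ge0$ on $G^+$ and $z_i\le0$ on $G^-$;
- $Q$, any $2r$ further indices.

These sets use at most $22\eta k\le|G|/2$ indices, so the choices are possible. Let $S$ be the rest of $G$. With $\Lambda=\min_B|z_i|$, we have $|z_i|\le\Lambda$ on $S\cup Q$.

*Choosing a type.* Partition $S$ into $O(1)$ classes $S_j$, on each of which $c_i$ varies by at most $\gamma$ and $z_i$ by at most $\gamma\Lambda$. Let $T$ be the type with $m_j=\lfloor\sum_{S_j}x_i\rfloor$.

Consider any 0-1 vector $w$ on $S\cup Q$ whose restriction to $S$ lies in $T$. In each class, $|\sum_{S_j}(w_i-x_i)|<1$. Comparing the coefficients in a class with one of their values gives

$$\Big|\sum_{S\cup Q}z_i(w_i-x_i)\Big|\le\Lambda\big(\gamma k+2r+O(1)\big)\le4\gamma k\Lambda,\tag{5}$$

$$\Big|\sum_{S\cup Q}c_i(w_i-x_i)\Big|\le\gamma k+2rM+O(1)\le3\eta^2k.\tag{6}$$

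The bound $\binom sm\ge e^{sh(m/s)}/(s+1)$ and the concavity of $h$ give

$$\log|T|\ge\sum_Sh(x_i)-O(\log k)\ge H(x)-kh(\eta)-22\eta k-O(\log k).$$

The resolution therefore satisfies

$$\delta=2^r/|T|\le e^{-H(x)+\varepsilon k/4}<1.$$

Let $\tau$ be the midpoint of the interval given by Theorem 3. By (6), $|\tau-\sum_{S\cup Q}c_ix_i|\le4\eta^2k$.

*Fixing the other coordinates.* Let $C$ be the complement of $S\cup Q$ in $\{1,\dots,n\}$. We change $x$ on $C$ to a vector $x'\in[0,1]^C$.

First move each coordinate in $B$ by $\eta\operatorname{sign}z_i$. This raises the $z$-value by at least $\eta\Lambda|B|\ge4\gamma k\Lambda$, and changes the cost by at most $4\eta^2k+M$.

Next, either increase coordinates in $G^+$ or decrease coordinates in $G^-$, each by at most $\eta$. This does not lower the $z$-value, and it can change the cost by any amount in $[-9\eta^2k,9\eta^2k]$. We can therefore arrange that

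$$\sum_Cc_ix'_i=cx-\tau,\qquad\sum_Cz_i(x'_i-x_i)\ge4\gamma k\Lambda.$$

Apply Theorem 1(ii) to $x'$ and $z$ on the coordinates $C$. It gives $w_i\in\{0,1\}$, $i\in C$, with

$$\Big|cx-\sum_Cc_iw_i-\tau\Big|\le M,\qquad\sum_Cz_i(w_i-x_i)\ge4\gamma k\Lambda.\tag{7}$$

*Completing the vertex.* Since $M+2\delta\le2M$, both numbers $cx-\sum_Cc_iw_i\pm2\delta$ lie in the interval of Theorem 3. Take the plus sign if $t\ge0$ and the minus sign otherwise. Complete $w$ on $S\cup Q$ by a $(T,Q)$-sum within $2\delta$ of the chosen number. Then

$$|c(w-x)|\le4\delta,\qquad t\,c(w-x)\ge0.$$

By (5) and (7), $z(w-x)\ge0$. Hence $y(w-x)=z(w-x)+t\,c(w-x)\ge0$. Finally, $4\delta\le e^{-H(x)+\varepsilon k}$. Q.E.D.

By Theorem 1(i), this is also a statement about knapsack polytopes. On the event of Theorem 4, for every capacity $z$, a point $x$ of the cube with $k(x)\ge k_0$ and $cx\le z-e^{-H(x)+\varepsilon k(x)}$ lies in $\operatorname{conv}\{w\in\{0,1\}^n\mid cw\le z\}$.

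**Corollary 4.1:** Let $g(x)=\sum g_i(x_i)$ on the cube and $g=+\infty$ elsewhere, where $g_i(0)=0$, $g_i(1)=c_i$ and $g_i(t)\ge c_it$. On the event of Theorem 4, every such $g$ satisfies

$$g^{**}(x)-g^{\vee\vee}(x)\le e^{-H(x)+\varepsilon k(x)}$$

at every point of the cube with $k(x)\ge k_0$.

*Proof:* We have $f^{\vee\vee}\le g\le f$. Hence $g^{\vee\vee}=f^{\vee\vee}$ and $g^{**}\le f^{**}$. Q.E.D.

If the $g_i$ are continuous, increasing and strictly concave, then $g_i^{**}=g_i$ for each $i$. The theorem of Debreu and Koopmans [4] implies that their sum is not quasi-convex when $n\ge2$. Corollary 4.1 measures the loss: where $H(x)$ is of order $n$, the advantage of $g^{**}$ over $g^{\vee\vee}$ is exponentially small.

The restriction on $k(x)$ in Theorem 4 cannot be relaxed by more than logarithmic factors.

**Example:** Let $c\in[1,M]^n$ be arbitrary, and let $k$ be odd with $k^2\le n/(4M)$. Sorting the costs into $\lfloor n/k\rfloor$ consecutive groups shows that some $k$ of them lie in an interval of length $2Mk/n$. Put $x_i=\frac12$ on these indices and $x_i=0$ elsewhere.

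Any representation of $x$ as a convex combination of vertices uses a vertex $w$ with at least $(k+1)/2$ ones, all among these indices. Pairing its zeros there with ones gives

$$c(w-x)\ge\tfrac12\big(1-2Mk^2/n\big)\ge\tfrac14.$$

Thus $\Delta(x)\ge\frac14$, although $H(x)=k\log2$.

## 5. *Surrogate duality*

For a real $m\times n$ matrix $A$ and $b\in R^m$, consider the program

$$\min\{cw\mid Aw\ge b,\ w\in\{0,1\}^n\}.$$

Assume that $X=\{x\in[0,1]^n\mid Ax\ge b\}$ is nonempty. The Lagrangian bound equals the value of the linear relaxation, $V=\min_Xcx$. We call any minimizer $x^*$ a *relaxed solution*. The surrogate bound is

$$D=\sup_{\lambda\ge0}\ \min\{cw\mid\lambda Aw\ge\lambda b,\ w\in\{0,1\}^n\}.$$

By separation, $D\le z$ exactly when $A(\operatorname{conv}L_zf)$ meets $b+R^m_+$, that is, when $\operatorname{conv}L_zf$ meets $X$. Theorem 1(i) now gives

$$D=\min_{x\in X}f^{**}(x)=\min_{x\in X}\big(cx+\Delta(x)\big).\tag{8}$$

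**Theorem 5:** Let $\varepsilon>0$, let $c$ be random, and let $n$ be large in terms of $M$ and $\varepsilon$.

(i) With probability at least $1-e^{-\sqrt n}$, the following holds simultaneously for all $m,A,b$ with $X\ne\emptyset$. Every relaxed solution with $k(x^*)\ge\sqrt n\log^{10}n$ satisfies

$$D-V\le e^{-H(x^*)+\varepsilon k(x^*)}.$$

(ii) Fix $m,A,b$ with $X\ne\emptyset$. With probability $1-O(n^{-2})$, every relaxed solution with $H(x^*)\ge1$ satisfies

$$D-V\ge n^{-17}e^{-H(x^*)}.$$

The implied constant depends only on $M$.

*Proof:* By (8), $D-V\le\Delta(x^*)$, so (i) follows from Theorem 4.

For (ii) we must allow for the dependence of $x^*$ on $c$. We first show that nearly optimal points usually lie close together, in the spirit of the isolation arguments of [1].

*Stability.* Regard $V$ as a function of $c\in R^n$. It is concave, and its partial derivatives lie in $[0,1]$. Put $s=n^{-5}$ and

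$$\psi_i(c)=2V(c)-V(c+se_i)-V(c-se_i)\ge0,$$

where $e_i$ is the $i$-th unit vector. Along a line parallel to $e_i$, the derivative of $V$ has total variation at most one. Hence $\int\psi_i\,dc_i\le s^2$ and $\mathbb E\psi_i\le Ms^2$.

Call $c$ *stable* if $\psi_i(c)\le sn^{-2}/2$ for all $i$. By Markov's inequality, $c$ is stable with probability at least $1-2Mn^{-2}$.

Put $\beta=n^{-8}$. If $x,x'\in X$ both have cost at most $V(c)+\beta$, then

$$V(c+se_i)\le V(c)+\beta+sx_i,\qquad V(c-se_i)\le V(c)+\beta-sx'_i.$$

Adding gives $s(x'_i-x_i)\le\psi_i(c)+2\beta$. For stable $c$, any two such points therefore differ by at most $n^{-2}$ in each coordinate.

Divide $[1,M]$ into at most $Mn^{10}$ intervals of length at most $n^{-10}$, and divide $[1,M]^n$ into the product cells. In each cell that contains a stable vector, fix one such vector and a relaxed solution $v$ for it. Within a cell, the cost of any point of $X$ varies by at most $n^{-9}$. So for every $c$ in the cell,

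$$x\in X,\quad cx\le V(c)+\beta/2\quad\Longrightarrow\quad\max_i|x_i-v_i|\le n^{-2}.\tag{9}$$

In particular, $|H(x^*)-H(v)|\le nh(n^{-2})\le\frac12$. We need therefore consider only cells with $H(v)\ge\frac12$. In each of them, fix an index $j$ with $2n^{-2}\le v_j\le1-2n^{-2}$. Such an index exists because $nh(2n^{-2})<\frac12$.

*Excluding near ties.* Fix one of these cells and a vertex $w$. As a function of $c_j$, the Lipschitz function $cw-V(c)$ has derivative $w_j-x^*_j$ almost everywhere. By (9), this derivative has constant sign and modulus at least $n^{-2}$ within the cell.

Put $\tau=n^{-15}e^{-H(v)}$. With the other costs fixed in their intervals, the values of $c_j$ in its interval for which

$$|cw-V(c)|\le\tau\quad\text{for some }w\in R(v)\tag{10}$$

have measure at most $2\tau n^2|R(v)|\le2e^4n^{-13}$.

So the probability that $c$ lies in this cell and satisfies (10) is at most $2e^4Mn^{-13}\pi$, where $\pi$ is the probability that the costs other than $c_j$ lie in their intervals. For each value of $j$, the numbers $\pi$ sum over the cells to at most $Mn^{10}$. Summing over $j$, the total probability of (10) is $O(n^{-2})$.

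*The lower bound.* Suppose $c$ is stable, $H(x^*)\ge1$, and (10) fails in the cell of $c$. If $D-V>\beta/2$, the assertion is immediate. Otherwise let $x$ attain the minimum in (8), so that

$$D-V=(cx-V)+\Delta(x),$$

with both terms nonnegative. By (9), Lemma 1 applies to $x$ and $v$. It gives $w\in R(v)$ with

$$\tau<|cw-V|\le(cx-V)+2(n+4)\Delta(x)\le2(n+4)(D-V).$$

Since $H(v)\le H(x^*)+\frac12$, (ii) follows. Q.E.D.

The example of section 4 shows that the range in (i) is also sharp apart from logarithms. Take $A$ to be the identity and $b$ to be the point $x$ of that example. The sets $L_zf$ are closed under replacing ones by zeros, so $f^{**}$ is isotonic on the cube. Then (8) gives $D-V=\Delta(b)\ge\frac14$.

**Example:** Let the constraints require every three distinct variables to sum to at least one. If the least coordinate of $x\in X$ is $\frac13-t$ with $t>0$, then at least $n-2$ coordinates are at least $\frac13+\frac t2$. For $n>4M+2$, the unique relaxed solution is therefore $(\frac13,\dots,\frac13)$.

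A feasible vertex has at most two zeros, so the Lagrangian gap is of order $n$. Since $h(\frac13)=\log3-\frac23\log2$, Theorem 5 shows that for random costs, with probability tending to one, the part of this gap recovered by the best surrogate constraint is

$$D-V=\big(2^{2/3}/3\big)^{n+o(n)}.$$
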